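# Sup-MMD Flows Need No Score: Exact Transport without KL Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Wasserstein gradient flow of Sup-MMD, the supremum of the maximum mean discrepancy over all normalized translation-invariant kernels. Sup-MMD was proposed as a companion to the KL divergence, which supplies the convergence guarantee but requires a score estimate. We ask what the flow does without the KL term. On the torus, in every dimension $d\ge2$, it carries a smooth source exactly onto any nearby positive target of sufficient finite smoothness, in finite time and through a diffeomorphism. From samples, it attains the minimax $L^2$ rate up to a logarithm without knowing the smoothness. We also prove convergence from sources that have only finite entropy and are close to the target only in Sup-MMD. In dimension two this again takes finite time. The proofs use the fact that the critics belong to a Banach algebra.

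## 1 Introduction

Deterministic transport moves a source $\mu_0$ toward a target $\nu$ along a continuity equation. When the objective is an integral probability metric, the equation is

$$\partial_t\mu_t=\nabla\cdot(\mu_t\nabla f_t),\tag{1}$$

where $f_t$ is an optimal critic. The paper *Deterministic Transport-Based Sampling via Wasserstein Gradient Flows* (Anonymous) minimizes Sup-MMD plus $\lambda\,\mathrm{KL}(\mu\|\nu)$. Its guarantee rests on a Polyak–Łojasiewicz inequality that needs $\lambda>0$.

We ask whether **maximizing over kernels can replace the KL term**. We obtain two affirmative results for $\lambda=0$.

1. **Exact and stable transport.** Locally, the flow reaches the target in finite time. If the Fourier coefficients of the target are known only approximately, its final $L^2$ error has the smallest possible order (Theorem 1).

2. **Rough sources.** High-frequency critics decrease $\mathrm{KL}(\mu_t\|\nu)$, although KL is absent from the objective. This gives convergence from sources that may be unbounded or vanish on open sets (Theorem 2).

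We work on the torus, in continuous time, with infinitely many particles and exact maximization over frequencies.

**Motivations** Score estimation is the limitation that the source paper identifies in its method. Fixed-kernel MMD flows avoid it, but their theory is restrictive. For bounded kernels, the closest quantitative results require either closeness to the target in a strong Sobolev norm (Chizat et al., 2026) or a uniform target (Lin & Rigollet, 2026). Theorem 2 requires neither. Appendix F gives the comparison and credits earlier ideas.

**Notations** Let $d\ge2$, and give $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ normalized Lebesgue measure. We identify measures with their densities and write $\hat g(k)=\int ge^{-ik\cdot x}dx$. The Wiener norm of a scalar or vector function is $\|g\|_A=\sum_k|\hat g(k)|$. It satisfies $\|g\|_\infty\le\|g\|_A$ and $\|g\cdot h\|_A\le\|g\|_A\|h\|_A$.

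## 2 The Sup-MMD Flow

A normalized invariant kernel has a spectral distribution $\tau$ on $\mathbb Z^d$, and $\mathrm{MMD}_\tau^2(\mu,\rho)=\sum_k\tau_k|\hat\mu(k)-\hat\rho(k)|^2$. Hence Sup-MMD is

$$\mathcal D(\mu,\rho)=\sup_k|\hat\mu(k)-\hat\rho(k)|=\sup_{f\text{ real},\ \|f\|_A\le1}\int f(\mu-\rho)\,dx.$$

To allow for bias, we run the flow against a real function $\tilde\nu\in L^1$ with $\int\tilde\nu=1$ and $\mathcal D(\tilde\nu,\nu)\le b$. A *critic* at $\mu$ is a function $f$ attaining the last supremum for $\rho=\tilde\nu$.

A *flow* on $[0,T)$ is an $L^1$-continuous curve of probability densities that solves (1) weakly for a measurable choice of critics $f_t$, with

$$D_t:=\mathcal D(\mu_t,\tilde\nu)>2b.$$

We assume $D_0>2b$ and set

$$\tau_k=|\hat f_t(k)|,\qquad M_p=\sum_k|k|^p\tau_k,\qquad S=\int|\nabla f_t|^2d\mu_t.$$

**Proposition 1 (Well-posedness).** *Every probability density $\mu_0$ with $D_0>2b$ has a unique maximal flow on some $[0,T)$, with $0<T\le\infty$. It has the form $\mu_t=(\Phi_t)_\sharp\mu_0$ for smooth diffeomorphisms $\Phi_t$. The loss is locally Lipschitz, and $\dot D=-S$ almost everywhere.*

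*If $\int_0^TM_2\,dt<\infty$, then $T<\infty$ and $\Phi_t$ converges in $C^1$ to a diffeomorphism $\Phi_T$. The density $\mu_T=(\Phi_T)_\sharp\mu_0$ then has loss $D_T=2b$.*

See Appendix A for the proof.

**Convergence under Fourier decay** Our first condition allows targets of finite smoothness.

**Assumption 1.** *For some $\alpha>d$ and $B\ge1$, we have $\nu\ge1/B$ and $|\hat\nu(k)|\le B|k|^{-\alpha}$ for $k\ne0$.*

**Theorem 1.** *Under Assumption 1 there is an integer $m=m(d,\alpha,B)\ge\alpha$ with the following property. For every $B_0$ there are $\varepsilon,C>0$, depending only on $d,\alpha,B,B_0$, such that every smooth source with $\|\mu_0\|_{H^m}\le B_0$ and $D_0\le\varepsilon$ satisfies*

$$T\le\int_0^TM_2\,dt\le CD_0^{1-d/\alpha}\log(1/D_0),$$

$$\|\mu_t-\nu\|_{L^2}\le CD_t^{1-d/(2\alpha)}\qquad(0\le t\le T).$$

*In particular, if $b=0$, then $\Phi_T$ is a $C^1$ diffeomorphism and $(\Phi_T)_\sharp\mu_0=\nu$.*

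The proof is in Appendix C. For $b>0$ the final error is $O(b^{1-d/(2\alpha)})$, and no method can improve this order. Indeed, for small $b$, both densities

$$\nu_\pm=1\pm b\sum_{0<|k|\le b^{-1/\alpha}}e^{ik\cdot x}$$

satisfy Assumption 1 with $B=2$ and are consistent with $\tilde\nu=1$. Their $L^2$ distance is of order $b^{1-d/(2\alpha)}$.

**Remark 1.** No fixed $C^\infty$ kernel gives exact transport in this generality. Its critics are bounded in every $C^r$, so a smooth source remains smooth at every finite time.

**Convergence under finite entropy** We next remove all smoothness assumptions on the source.

**Assumption 2.** *The target is positive, $G:=\|\nabla\log\nu\|_A<\infty$, and $H_0:=\mathrm{KL}(\mu_0\|\nu)<\infty$.*

**Example 1.** Every smooth positive target has $G<\infty$, including every periodized Gaussian mixture. The target $\nu\propto\exp(a\cos x_1)$ has $G=|a|$.

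**Theorem 2.** *Under Assumption 2, $T<\infty$ implies $D_t\to2b$ as $t\uparrow T$. There are $\varepsilon,C>0$, depending only on $d,G$, such that $D_0\le\varepsilon$ implies*

$$t\,D_t^{1-2/d}\le C(1+H_0)\qquad(0\le t<T).\tag{2}$$

*If $b=0$ and $G<1$, then (2) holds for every $D_0$, and so does the dimension-free bound*

$$D_t\le\frac{H_0}{(1-G)t}.$$

The proof is in Appendix D. Take $b=0$. In dimension two, (2) says that the flow reaches $\nu$ by time $C(1+H_0)$. For $d\ge3$ it gives $D_t=O(t^{-d/(d-2)})$. The radius $\varepsilon$ does not depend on $H_0$, so the source may be almost singular with respect to the target.

In high dimension, entropy alone cannot bound the arrival time.

**Proposition 2.** *Let $d\ge5$, $\nu=1$ and $b=0$. There is $c_d>0$ such that, for every $t\ge1$, some smooth source with $\frac12\le\mu_0\le\frac32$ has $T>t$ and $D_t\ge c_dt^{-d/(d-4)}$.*

The proof is in Appendix E.

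## 3 Application 1: Transport from Samples

Draw $N$ independent samples from $\nu$. Let $\tilde\nu$ have the empirical Fourier coefficients for $|k|\le N$ and zero coefficients elsewhere. Set

$$b=2\sqrt{N^{-1}\log\big(4N(3N)^d\big)}.$$

Run the flow until its loss reaches $2b$, returning $\mu_0$ if $D_0\le2b$. This procedure uses neither $\alpha$ nor $B$.

**Corollary 1.** *Let $\nu$ satisfy Assumption 1. With $m,\varepsilon$ as in Theorem 1, let $\mu_0$ be smooth, with $\|\mu_0\|_{H^m}\le B_0$ and $\mathcal D(\mu_0,\nu)\le\varepsilon/2$. For all sufficiently large $N$, with probability at least $1-1/N$, the output $\mu$ satisfies*

$$\mathrm{KL}(\mu\|\nu)\le B\|\mu-\nu\|_{L^2}^2\le C\left(\frac{\log N}{N}\right)^{1-d/(2\alpha)}.$$

*Proof.* By Hoeffding's inequality, each empirical coefficient has error above $b$ with probability at most $4e^{-Nb^2/4}$. At most $(3N)^d$ coefficients are retained. The others have modulus at most $BN^{-\alpha}\le b$ for large $N$. Thus $\mathcal D(\tilde\nu,\nu)\le b$ and $D_0\le\varepsilon$ with the stated probability.

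If $D_0>2b$, apply Theorem 1. Otherwise $|\hat\mu_0(k)-\hat\nu(k)|\le\min(3b,C|k|^{-\alpha})$, because $m\ge\alpha$, and summing squares gives the same bound. Finally, $\mathrm{KL}(\mu\|\nu)\le\int(\mu-\nu)^2/\nu$. ∎

The power of $N$ is minimax. This follows from the usual application of Assouad's lemma (Tsybakov, 2009, Chapter 2) to the densities $1+cN^{-1/2}\sum_k\pm\cos(k\cdot x)$, with one term for each pair $\pm k$ satisfying $0<|k|\le N^{1/(2\alpha)}$.

## 4 Application 2: Transport from a Distant Source

Because convergence is exact, local transports can be composed without accumulating error.

**Corollary 2.** *Let $\mu_0,\nu$ be any smooth positive densities. For sufficiently large $n$, run the unbiased flow successively against*

$$\nu^{(j)}=(1-j/n)\mu_0+(j/n)\nu,\qquad j=1,\dots,n.$$

*After finite total time, the resulting $C^1$ diffeomorphism sends $\mu_0$ exactly to $\nu$.*

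*Proof.* These mixtures satisfy Assumption 1 and the $H^m$ bound with constants independent of $j,n$. Consecutive mixtures are within $2/n$ in Sup-MMD. Apply Theorem 1 to each stage. ∎

## Conclusion

The maximization in Sup-MMD supplies its own regularization. Low-frequency critics reduce the loss quickly, while high-frequency critics dissipate entropy and Sobolev energy. Together these effects give exact transport and optimal recovery without a score.

We have not proved convergence for arbitrary source–target pairs without intermediate targets. Dimensions three and four remain between Theorem 2 and Proposition 2. Our results also do not cover the finite-particle, fixed-step experiment on $\mathbb R^2$ in which the source paper reports divergence at $\lambda=0$.

## A Proof of Proposition 1

**Regularity.** Equality in the duality defining $\mathcal D$ forces

$$\hat f(k)=\tau_k\,\frac{\widehat{(\mu-\tilde\nu)}(k)}{D},\tag{3}$$

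where $\tau$ is a probability distribution on the *active* frequencies, those with $|\widehat{(\mu-\tilde\nu)}(k)|=D$. The frequency zero is inactive. Thus $1\le M_1\le M_1^2\le M_2$.

On a compact time interval, the functions $\mu_t-\tilde\nu$ form a compact subset of $L^1$, so their Fourier coefficients tend to zero uniformly. Since $D_t$ is continuous and positive, the active frequencies are uniformly bounded there. The critics are therefore bounded in every $C^r$. It follows that $\mu_t=(\Phi_t)_\sharp\mu_0$, where $\dot\Phi_t=-\nabla f_t(\Phi_t)$.

Locally, $D_t$ is a maximum of finitely many Lipschitz functions. The function $s\mapsto\int f_t(\mu_s-\tilde\nu)$ lies below $D_s$ and touches it at $s=t$. Their derivatives agree for almost every $t$, which gives $\dot D=-S$.

**Existence.** Choose $\Omega$ so that all coefficients of $\mu_0-\tilde\nu$ beyond frequency $\Omega$ have modulus at most $D_0/2$. Let $\mathcal K$ be the set of measurable curves $(f_t)_{t\in[0,1]}$ of real trigonometric polynomials with frequencies $|k|\le\Omega$ and $\|f_t\|_A\le1$. This set is convex, and is compact and metrizable in the weak $L^2$ topology.

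For $f\in\mathcal K$, let $\mu^f$ solve (1). Weak convergence of $f$ implies uniform convergence of the flow maps, by Arzelà–Ascoli and uniqueness for the limiting ODE. Hence

$$J(f,g)=\int_0^1\!\!\int g_t(\mu^f_t-\tilde\nu)\,dx\,dt$$

is continuous on $\mathcal K^2$ and linear in $g$. The correspondence $f\mapsto\operatorname{argmax}_gJ(f,g)$ has closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem gives a fixed point.

At this fixed point, $f_t$ is optimal among the band-limited functions for almost every $t$. By $L^1$-continuity, frequencies beyond $\Omega$ remain inactive for a short time. We have therefore constructed a flow.

**Uniqueness.** Lift two flow maps $\Phi,\Phi'$ to $\mathbb R^d$, and put $w=\int|\Phi-\Phi'|^2d\mu_0$. Since $\|\nabla^2f\|_\infty\le M_2$, Taylor's formula gives

$$\tfrac12\dot w\le\int f(\mu'-\mu)+\int f'(\mu-\mu')+\tfrac12(M_2+M_2')w.$$

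The first two terms are at most $D'-D$ and $D-D'$. Gronwall's inequality gives $w=0$.

**Continuation.** If $\int_0^TM_2<\infty$, then $T<\infty$ because $M_2\ge1$. The velocity belongs to $L^1([0,T];C^1)$, so its flow extends in $C^1$ to a diffeomorphism at time $T$. The densities converge in $L^1$. If $D_T>2b$, local existence would extend the flow, contradicting maximality. ∎

## B Two Estimates for the Critic

Throughout, $f$ is a critic at $\mu$ and $D>2b$.

**Lemma 1.** *Let $\rho\in L^1$ be real and $\beta=\mathcal D(\rho,\tilde\nu)$. For every $g$ of finite Wiener norm,*

$$\left|\int g(\mu-\rho)\right|\le(D+\beta)\|g\|_A.\tag{4}$$

*If $p\ge0$ is even and $f_p$ has Fourier coefficients $p(k)\hat f(k)$, then*

$$\int f_p(\mu-\rho)\ge(D-\beta)\sum_kp(k)\tau_k.\tag{5}$$

*Proof.* Every coefficient of $\mu-\rho$ has modulus at most $D+\beta$, which gives (4). By (3), $\int f_p(\mu-\tilde\nu)=D\sum p(k)\tau_k$. Replacing $\tilde\nu$ by $\rho$ changes this by at most $\beta\|f_p\|_A$. ∎

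The next estimate needs no lower bound on $\mu$.

**Lemma 2 (Descent at low frequency).** *Suppose $\nu>0$ and $\|1/\nu\|_A\le K$. There is $c_0=c_0(d,K)>0$ such that*

$$M_1\le R,\quad DR^d\le c_0\qquad\Longrightarrow\qquad S\ge\frac{c_0R^{2-d}}{\log(2R)}.$$

*Proof.* Define a real trigonometric polynomial $g$ by

$$\hat g(k)=\frac{\hat f(k)}{|k|^2|\hat f(k)|}$$

when $|k|\le2R$ and $\hat f(k)\ne0$, with all other coefficients zero. Let $w=\nabla g/\nu$. Markov's inequality gives

$$\int\nabla f\cdot w\,d\nu=\sum_{|k|\le2R}\tau_k\ge\tfrac12.$$

Summing $|k|^{-1}$ and $|k|^{-2}$ over $0<|k|\le2R$ gives

$$\|w\|_A\le CR^{d-1},\qquad\int|w|^2d\nu\le CR^{d-2}\log(2R).$$

Apply (4), with $\rho=\nu$, to the products $\nabla f\cdot w$ and $|w|^2$. Since $\|\nabla f\|_A=M_1\le R$, for sufficiently small $DR^d$ we obtain

$$\int\nabla f\cdot w\,d\mu\ge\tfrac12-CDR^d\ge\tfrac14,$$

$$\int|w|^2d\mu\le CR^{d-2}\log(2R)+CDR^{2d-2}\le C'R^{d-2}\log(2R).$$

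Cauchy–Schwarz in $L^2(\mu)$ gives the claim. ∎

## C Proof of Theorem 1

We divide time into stages during which the loss halves. Define

$$\delta_j=2^{-j}D_0,\qquad I_j=\{t<T:\delta_j/2<D_t\le\delta_j\},\qquad R_j=(8B/\delta_j)^{1/\alpha}.$$

Let $\nu_j$ be the Fourier truncation of $\nu$ to $|k|\le R_j$. Then $\mathcal D(\nu_j,\nu)\le\delta_j/8$. Taking $\varepsilon$ small makes all the $R_j$ large.

**Step 1: the reference densities.** Since $\|\nu-\nu_j\|_A\le CR_j^{d-\alpha}$, we may assume $\nu_j\ge1/(2B)$. The densities satisfying this lower bound and the Fourier bound of Assumption 1 form a compact subset of the Wiener algebra.

Wiener's lemma states that a nowhere vanishing element of this algebra is invertible. Inversion is continuous, so the norms $\|1/\nu\|_A$ and $\|1/\nu_j\|_A$ are bounded in terms of $d,\alpha,B$. There is also $\Lambda=\Lambda(d,\alpha,B)$ with $\nu_j/\nu_{j+1}\le\Lambda$. Fix an integer $m\ge\alpha$ such that

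$$2\Lambda\,2^{2-(2m+d)/\alpha}\le\tfrac12.\tag{6}$$

Put $\kappa=\frac12\min(1,\alpha-d)$. For $1\le l\le2m+1$,

$$\|\nabla^l\nu_j\|_A+\|\nabla^l(1/\nu_j)\|_A\le CR_j^{l-\kappa}.\tag{7}$$

The first bound follows from $\sum_{k\ne0}|k|^{\kappa-\alpha}<\infty$. The second follows by differentiating $1/\nu_j$ and using the algebra property.

**Step 2: an energy inequality.** Fix a stage and abbreviate $\delta=\delta_j$, $R=R_j$, $\rho=\nu_j$. Set

$$u=\mu_t-\rho,\qquad E=\sum_{i=1}^d\int\frac{|\partial_i^mu|^2}{\rho},\qquad Y=\frac{E}{\delta^2R^{2m+d}},$$

$$Z=\frac{M_{2m+2}}{R^{2m+2}},\qquad q=\delta R^d=8BR^{d-\alpha}.$$

For $0\le p\le2m+2$ we have $M_p\le R^p(1+Z)$. In Lemma 1 we have $\beta\le b+\delta/8$, so $D+\beta\le2\delta$ and $D-\beta\ge\delta/8$. Splitting Fourier sums at $|k|=R$ gives

$$\|\nabla^{m-l}u\|_{L^2}\le C\delta R^{m-l+d/2}\sqrt{1+Y},\qquad0\le l\le m.\tag{8}$$

The equation for $u$ is $\partial_tu=\nabla\cdot(\rho\nabla f)+\nabla\cdot(u\nabla f)$. All these functions are smooth in space.

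The first term contributes $\int u\,Pf$ to $\dot E/2$, where

$$Pf=(-1)^m\sum_i\partial_i^m\left(\rho^{-1}\partial_i^m\nabla\cdot(\rho\nabla f)\right).$$

In the principal part, $\rho$ and $\rho^{-1}$ cancel. This leaves the Fourier multiplier

$$-|k|^2\sum_ik_i^{2m}\le-d^{1-m}|k|^{2m+2},$$

to which (5) applies. Every other term has $l$ derivatives on the coefficients and $2m+2-l$ derivatives on $f$, for some $1\le l\le2m+1$. By (7), its Wiener norm is at most $CR^{l-\kappa}M_{2m+2-l}$. Using (4),

$$\int u\,Pf\le\delta R^{2m+2}\left[-cZ+CR^{-\kappa}(1+Z)\right].\tag{9}$$

For the second term, the part containing $m+1$ derivatives of $u$ is

$$\sum_i\int\rho^{-1}\partial_i^mu\,\nabla f\cdot\nabla\partial_i^mu=-\frac12\sum_i\int|\partial_i^mu|^2\,\nabla\cdot(\rho^{-1}\nabla f).$$

It is at most $CE(M_2+RM_1)$. By Leibniz's rule, the remaining parts are at most

$$C\sqrt E\sum_{l=0}^m\|\nabla^{m-l}u\|_{L^2}M_{l+2}.$$

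By (8), these two bounds sum to at most $C\delta^2R^{2m+d+2}(1+Y)(1+Z)$. Combining this with (9) and $q\le CR^{-\kappa}$ gives

$$\frac q{R^2}\dot Y\le-cZ+CR^{-\kappa}(1+Y)(1+Z).\tag{10}$$

**Step 3: control within a stage.** Fix a constant $Y_*\ge2$ and suppose that the stage starts with $Y_{\rm in}\le Y_*-2$. If $Z\le1$, Jensen's inequality gives $M_1\le R$. Lemma 2 applies once $\varepsilon$ is small enough that $q\le c_0$. Since $\dot D=-S$ and the loss drops by at most $\delta$,

$$|\{t\in I_j:Z\le1\}|\le C\frac q{R^2}\log(2R).\tag{11}$$

As long as $Y\le Y_*$, and for sufficiently large $R$, (10) implies

$$\frac q{R^2}\dot Y+\frac c2Z\le2CR^{-\kappa}(1+Y_*)\mathbf1_{\{Z\le1\}}.$$

Integrate from the start of the stage and use (11). For $\varepsilon$ small in terms of $Y_*$,

$$Y(t)+\frac{cR^2}{2q}\int_{\inf I_j}^tZ\le Y_{\rm in}+C'(1+Y_*)R^{-\kappa}\log(2R)\le Y_{\rm in}+1.\tag{12}$$

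Thus $Y$ cannot reach $Y_*$, and (12) holds throughout the stage. Jensen's inequality also gives $M_2\le R^2(\mathbf1_{\{Z\le1\}}+Z)$. Therefore

$$\int_{I_j}M_2\,dt\le Cq\big(\log(2R)+Y_*\big).\tag{13}$$

**Step 4: passing between stages.** When the reference changes from $\nu_j$ to $\nu_{j+1}$, the new energy is at most

$$2\Lambda E+C\|\nabla^m(\nu_{j+1}-\nu_j)\|_{L^2}^2\le2\Lambda E+C\delta_j^2R_{j+1}^{2m+d}.$$

The normalizing factor $\delta^2R^{2m+d}$ grows by $2^{(2m+d)/\alpha-2}$. Hence (6) and (12) give

$$Y_{{\rm in},j+1}\le\tfrac12(Y_{{\rm in},j}+1)+C_1,$$

where $C_1$ is independent of $Y_*$. Initially, $E\le C(B_0^2+R_0^{2m+d-2\alpha})$, while $\delta_0^2R_0^{2m+d}=64B^2R_0^{2m+d-2\alpha}$. Thus $Y_{{\rm in},0}\le C_2$, independently of $D_0$.

Choose $Y_*=\max(C_2,2C_1+1)+2$, and then choose $\varepsilon$ as in Step 3. By induction, every stage starts with $Y_{\rm in}\le Y_*-2$.

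Summing (13) proves the bound on $\int_0^TM_2$. Taking $l=m$ in (8) gives

$$\|\mu_t-\nu\|_{L^2}\le\|u\|_{L^2}+\|\nu_j-\nu\|_{L^2}\le C\delta_jR_j^{d/2}\le C'D_t^{1-d/(2\alpha)}.$$

Proposition 1 supplies $\Phi_T$, and Fatou's lemma extends this bound to $t=T$. ∎

## D Proof of Theorem 2

Let $H_t=\mathrm{KL}(\mu_t\|\nu)$. Along a trajectory, $\frac d{dt}\log\mu_t(\Phi_t)=\Delta f_t(\Phi_t)$. Hence

$$\dot H=\int(\Delta f+\nabla\log\nu\cdot\nabla f)\,d\mu.$$

The integrand has mean zero under $\nu$, so we may replace $\mu$ by $\mu-\nu$. Apply (5) to the first term and (4) to the second:

$$\dot H\le-(D-b)M_2+(D+b)GM_1\le-\frac D2(M_2-3GM_1).\tag{14}$$

Since $M_1^2\le M_2$, we have $\dot H\le-DM_2/4+9G^2D/4$. If $T<\infty$ and $\lim_{t\uparrow T}D_t>2b$, then $H\ge0$ forces $\int_0^TM_2<\infty$. This contradicts Proposition 1 and proves the first assertion.

**Local convergence.** Put $U=\log\nu-\int\log\nu$. Then $\|U\|_A\le G$ and $1/\nu=e^{-U}\int e^U$, so $\|1/\nu\|_A\le e^{2G}$. Take the corresponding constant $c_0$ from Lemma 2, and set $R_t=(c_0/D_t)^{1/d}$. Choose $\varepsilon$ so that $D_0\le\varepsilon$ implies $R_t\ge\max(1,6G)$.

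At times when $M_1\le R_t$, Lemma 2 and $\log(2R_t)\le R_t$ give

$$-\dot D\ge c_0R_t^{1-d}=cD^{1-1/d}.$$

Since $D$ never increases, these times have total measure at most $CD_0^{1/d}\le C_3$. At these times, (14) gives $\dot H\le9G^2D/8$.

At all other times, $M_2\ge M_1^2\ge6GM_1$. Thus

$$\dot H\le-\frac D4M_2\le-\frac D4R_t^2=-cD^{1-2/d}.$$

Integrating, and using $H_t\ge0$ and the monotonicity of $D$, we obtain

$$cD_t^{1-2/d}(t-C_3)\le H_0+C.$$

Because $D_t$ is bounded, this proves (2).

**Global convergence.** If $b=0$ and $G<1$, the first inequality in (14), together with $1\le M_1\le M_2$, gives $\dot H\le-(1-G)D$. Therefore $tD_t\le H_0/(1-G)$.

By time $H_0/((1-G)\varepsilon)$, the flow has either ended or reached $D\le\varepsilon$ with entropy at most $H_0$. Apply the local estimate from that time onward. Since $D\le2$ throughout, (2) follows with a larger constant. ∎

## E Proof of Proposition 2

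For $n$ a power of two, the Rudin–Shapiro polynomials provide signs $s_1,\dots,s_n$ with $|\sum_{l=1}^ns_le^{ily}|\le\sqrt{2n}$ for every $y$. Define

$$p(y)=\frac1{\sqrt{2n}}\sum_{l=1}^ns_l\cos(ly),\qquad g(x)=\frac12\prod_{i=1}^dp(x_i),\qquad\mu_0=1+g.$$

Then $|g|\le1/2$. All nonzero Fourier coefficients of $g$ have modulus $D_0=\frac12(8n)^{-d/2}$, so

$$\int g^2=D_0\|g\|_A=4^{-d-1}.$$

Bernstein's inequality gives $\|\nabla g\|_\infty\le\sqrt d\,n/2$.

Suppose $D_s\le D_0/2$ for some $s<T$. By (4), $\int g(\mu_s-1)\le\frac12\int g^2$. Equation (1) and $\dot D=-S$ then give

$$\frac12\int g^2\le\int g(\mu_0-\mu_s)\le\|\nabla g\|_\infty\int_0^s\sqrt S\le C_dn\sqrt{sD_0}.$$

Thus halving the loss takes time at least $c_dn^{(d-4)/2}$. By Theorem 2, the flow cannot end before the loss has halved. Choose $n$ comparable to a sufficiently large multiple of $t^{2/(d-4)}$. Then $T>t$ and $D_t>D_0/2\ge c_d't^{-d/(d-4)}$. ∎

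## F Background on MMD Flows

Arbel et al. (2019) introduced the Wasserstein flow of squared MMD and proved convergence under conditions along the trajectory. Suprema of MMD over kernel families go back to Sriperumbudur et al. (2009), and Galashov et al. (2024) adapt the kernel during transport. Weighted supremum distances between characteristic functions are classical in kinetic theory (Gabetta et al., 1995). We know of no earlier well-posedness or convergence theorem for the unregularized Sup-MMD flow.

Chizat et al. (2026) study fixed Sobolev kernels on the torus. They prove global convergence for the Coulomb kernel and local polynomial convergence for smoother kernels. Their strategy of combining a decreasing weak norm with control of a stronger norm also underlies Theorem 1. Here the loss is nonsmooth and the kernel changes with the state. The argument also tolerates bias and adapts to the smoothness of the target.

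Lin and Rigollet (2026) use an entropy inequality to prove an $o(1/t)$ rate for squared MMD, with a uniform target and an $L^p$ source, $p>1$. Differentiating entropy along another flow is the idea of flow interchange (Matthes et al., 2009), and (14) is an inequality of this type. For a general target, (14) has no sign at low frequencies. Lemma 2 bounds the time spent there using only weak closeness, which is what allows nonuniform targets.

Rates for squared and unsquared losses use different clocks, so finite arrival time alone is not a comparison with these works. The flow of $\mathcal D^2/2$ follows our curve with clock $s=\int_0^tD_r^{-1}dr\le t/D_t$. For $b=0$, (2) therefore gives $\mathcal D^2=O(s^{-d/(d-1)})$. This bounds the squared MMD of every normalized invariant kernel simultaneously.

Finally, linearizing (1) at the uniform density suggests that the flow clips each Fourier coefficient of the residual at level $D_t$. This is soft thresholding (Donoho & Johnstone, 1994). The analogy motivated Corollary 1, but no proof above relies on it.
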